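# The Capacity of Spectrally Bounded ReLU Networks of Unlimited Width: Sharp Rates at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The product of the spectral norms of the weight matrices is a common measure of the complexity of a neural network. For ReLU networks it is known to give no width-independent guarantee when the input dimension may grow with the width. We determine what it guarantees when the input dimension $d$ is given and the width is unlimited. On $n$ uniform points of the sphere, with $d\le n\le e^{d/36}$, ReLU networks with $L\ge2$ hidden layers and spectral norm product at most one have Rademacher complexity
$$\Theta_L\big(k^{-3/4}(\ln ek)^{L-2}\big),\qquad k=\frac{\ln n}{\ln(d/\ln n)}.$$
If arbitrary Lipschitz activations are allowed, the rate is $\Theta_L(k^{-1/2})$. Consequently, two hidden layers already rule out every width-independent sample complexity bound that is polynomial in the dimension, the norms and the inverse accuracy. We also find the spectral norm product needed to approximate all 1-Lipschitz functions at fixed depth and accuracy. It has order $d^{3/4}/(\ln d)^{L-2}$ for ReLU and order $\sqrt d$ for arbitrary activations.

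## 1 Introduction

Spectral norms appear throughout the theory of neural networks. Their product bounds the Lipschitz constant of a network, certifies its robustness, and is the leading factor in the generalization bounds of Bartlett et al. (2017) and Neyshabur et al. (2018). Those bounds contain a second factor, built from $(2,1)$ norms or Frobenius norms, which can grow with the width.

Some second factor is needed. Vardi et al. (2022) showed that spectrally bounded ReLU networks shatter a number of points proportional to their width. Their construction, however, lets the input dimension grow with the width. If the dimension $d$ is given, the first weight matrix has rank at most $d$, so its Frobenius norm is at most $\sqrt d$ times its spectral norm. Bias-free networks with one hidden layer and unit norms therefore have Rademacher complexity $O(\sqrt{d/n})$ at every width (Neyshabur et al., 2015).

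This argument fails for deeper networks, whose later matrices can have any rank. There the available width-independent bounds are exponential in $d$. They follow from covering all Lipschitz functions, or from Magen and Shamir (2023). To our knowledge, it has been open whether a polynomial bound holds, and even whether deep spectrally bounded networks have less capacity than the full Lipschitz class.

We show that no polynomial bound holds. We also show that, at every fixed depth, the capacity on uniformly distributed inputs is smaller than that of the Lipschitz class, and we compute it up to a constant factor. In particular, random labels on polynomially many random points can be memorized with a spectral norm product that stays bounded as $d\to\infty$.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the theorems and outlines their proofs. Section 5 derives consequences, and Section 6 concludes. Complete proofs are in the appendices.

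## 2 Motivation and Related Works

The question arises in generalization, in memorization and in certified robustness.

For generalization, Neyshabur et al. (2015), Golowich et al. (2018) and Shamir (2026) obtain width-independent bounds by constraining Frobenius norms. Vardi et al. (2022) show that spectral norms suffice for certain analytic activations, and they single out fixed input dimension as a regime that is not understood. Daniely and Granot (2019) shatter $\tilde\Omega(d^2)$ points of norm $\sqrt d$ with spectrally bounded networks of width at most $d$.

The closest result is due to Magen and Shamir (2023). Let $\Gamma$ be the Frobenius norm of the first matrix, times the spectral norms of the others, divided by the accuracy. They prove that $\exp(O(\Gamma^2\ln\Gamma))$ samples suffice. Their exponential lower bound uses a general Lipschitz function of many variables rather than a network with coordinatewise activations. Corollary 1 below gives a lower bound $\exp(c\Gamma^{4/5})$ for ReLU networks.

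For memorization, Bubeck et al. (2021) and Bubeck and Sellke (2021) ask how small the Lipschitz constant of a model fitting random labels can be. Their lower bounds decrease with the size of the model and become trivial at unlimited width. We ask the same question for the spectral norm product and obtain a nontrivial answer at unlimited width.

For certified robustness, Anil et al. (2019) prove that GroupSort networks under $\infty$-norm constraints approximate all 1-Lipschitz functions, and they leave the spectral norm case open. Huster et al. (2018) and Neumayer et al. (2023) identify limitations of norm-constrained ReLU networks, and the latter study spline activations as a remedy. Theorem 3 shows that splines and MaxMin also fail under spectral norm constraints, unless the depth is $\Omega(\sqrt d)$.

Several ingredients of our proofs are known.

- Propagating an approximation error through the layers by spectral norms follows Bartlett et al. (2017).
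- The action of the absolute value on functions of smoothness below $3/2$ was studied by Bourdaud and Meyer (1991) and Oswald (1992). We use a discrete endpoint estimate of this kind.
- The logarithm in that estimate, and the Hilbert matrix that attains it, parallel the Rademacher–Menshov theorem and its sharpness (Kashin and Saakyan, 1989).
- Our constructions use the Hermite description of random features (Daniely et al., 2016) and interpolation by tensor powers (Bubeck et al., 2021). Their last layer adapts the random-matrix idea of Vardi et al. (2022).
- The approximation theorem uses the covariant estimator of a pure quantum state (Hayashi, 1998; Harrow, 2013).

## 3 Preliminaries

### 3.1 The Model

A network with $L$ hidden layers computes
$$h_0(x)=x,\qquad h_\ell(x)=\sigma_\ell(A_\ell h_{\ell-1}(x)+b_\ell),\qquad f(x)=A_{L+1}h_L(x)+b_{L+1}.$$
The widths are arbitrary finite numbers, and the biases are unrestricted. The output is scalar unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, and we set
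$$\Pi(f)=\prod_{\ell=1}^{L+1}\|A_\ell\|.$$

### 3.2 Activation Functions

In a *ReLU network*, each $\sigma_\ell$ applies $t\mapsto t_+=\max(t,0)$ to every coordinate.

An activation is *admissible* if it splits the coordinates into blocks of size one or two and applies a 1-Lipschitz map to each block. These maps may differ between blocks and may be chosen after seeing the data. The definition covers ReLU, tanh, 1-Lipschitz splines and MaxMin. It also covers complex-valued networks with 1-Lipschitz activations, since identifying $\mathbb C$ with $\mathbb R^2$ preserves spectral norms.

Let $\mathcal R_L$ be the class of ReLU networks with $L$ hidden layers, $\Pi(f)\le1$ and $f(0)=0$. Define $\mathcal A_L$ in the same way with admissible activations. All these functions are bounded by one on the unit sphere.

For $s>0$, replacing $\sigma$ by $z\mapsto\sigma(sz)/s$ preserves admissibility and leaves ReLU unchanged. By rescaling the layers, we may therefore assume in both classes that $\|A_\ell\|\le1$ for every $\ell$.

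### 3.3 Notation and Definitions

Let $\mu$ be the uniform probability measure on $S^{d-1}$. Let $x_1,\dots,x_n\sim\mu$ and uniform signs $\xi_1,\dots,\xi_n$ be independent. The Rademacher complexity of a class $\mathcal F$ is
$$\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\xi_if(x_i).$$

For a vector-valued function $u$, put
$$\mathbb Eu=\int u\,d\mu,\qquad \|u\|_\mu^2=\int|u|^2d\mu,\qquad \|u\|_n^2=\frac1n\sum_i|u(x_i)|^2.$$
Let $\mathcal V_m$ be the space of polynomials of degree at most $m$ restricted to the sphere. The orthogonal projection onto it, applied coordinatewise, is $P_m$.

The letters $c,C$ denote positive absolute constants, and $c_L,C_L$ depend only on $L$. We assume that $d$ exceeds an absolute constant and that $d\le n\le e^{d/36}$. Define
$$k=\frac{\ln n}{\ln(d/\ln n)},\qquad r_L(k)=\frac{(\ln ek)^{L-2}}{k^{3/4}},\qquad \eta=n^{-1/20}.$$
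Then $1\le k\le\ln n$, and hence $\eta\le Ck^{-3/4}$. If $n=d^a$ with $a$ fixed, then $k\to a$ as $d\to\infty$. If $n=\lfloor e^{d/36}\rfloor$, then $k=\Theta(d)$.

## 4 Main Theorems and Proof Sketch

### 4.1 Capacity and Approximation Bounds

**Theorem 1 (ReLU networks).** Let $L\ge2$. With probability at least $1-2/n$, both of the following hold.

(a) Every $f\in\mathcal R_L$ satisfies $\big|\frac1n\sum_i\xi_if(x_i)\big|\le C_L\,r_L(k)$.

(b) For every $y\in[-1,1]^n$, some $f\in\mathcal R_L$ satisfies $f(x_i)=c_L\,r_L(k)\,y_i$ for all $i$. When $L=2$, no biases are needed.

In particular, $\mathfrak R_n(\mathcal R_L)=\Theta_L(r_L(k))$.

Throughout this range of $n$, the sample points are at mutual distance at least one with high probability. The class of all 1-Lipschitz functions vanishing at the origin therefore has Rademacher complexity of constant order. Part (a) cannot be deduced from the Lipschitz constant alone.

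**Theorem 2 (arbitrary activations).** Theorem 1 holds for $\mathcal A_L$ with $CL/\sqrt k$ in place of $C_Lr_L(k)$, and with $c/\sqrt k$ in place of $c_Lr_L(k)$. In particular, for $L\ge2$,
$$\frac{c}{\sqrt k}\le\mathfrak R_n(\mathcal A_L)\le\frac{CL}{\sqrt k}.$$

Let $B_L^{\rm ReLU}(d,\varepsilon)$ be the infimum of those $B$ for which every 1-Lipschitz function on $S^{d-1}$ is uniformly within $\varepsilon$ of a ReLU network with $L$ hidden layers and $\Pi(f)\le B$. Define $B_L^{\rm adm}(d,\varepsilon)$ in the same way with admissible activations.

**Theorem 3 (Lipschitz approximation).** For $L\ge2$ and $0<\varepsilon\le1/4$,
$$c_L\frac{d^{3/4}}{(\ln d)^{L-2}}\le B_L^{\rm ReLU}(d,\varepsilon)\le\frac{C_L}{\varepsilon^{3/2}}\,\frac{d^{3/4}}{(\ln d)^{L-2}},
\qquad
\frac{c\sqrt d}{L}\le B_L^{\rm adm}(d,\varepsilon)\le\frac{C\sqrt d}{\varepsilon}.$$

### 4.2 Proof Sketch

Both directions are governed by how much energy the first $L-1$ hidden layers can place above polynomial degree about $k$. The proof has three steps: **I)** bound the capacity by this energy, **II)** bound the energy, and **III)** build networks that attain the energy bound and convert it into prescribed outputs.

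**Step I.** We cannot cover all layers of unlimited width. We instead cover a single neuron whose input is a low-degree polynomial. The resulting error is proportional to the variance of that input, so it can be summed over any number of neurons.

**Lemma 1.** Suppose $\dim\mathcal V_m\le n^{1/10}$. With probability at least $1-1/n$, we have $|\frac1n\sum_i\xi_i|\le\eta$, and the following hold for every width $w$, every admissible $\sigma:\mathbb R^w\to\mathbb R^w$ and all $p,q\in\mathcal V_m^w$:
$$\|\sigma\circ p-q\|_n\le\sqrt2\,\|\sigma\circ p-q\|_\mu+\eta\|p-\mathbb Ep\|_\mu,\tag{1}$$
$$\Big|\frac1n\sum_i\xi_i\big(\sigma(p(x_i))-\sigma(\mathbb Ep)\big)\Big|\le\eta\|p-\mathbb Ep\|_\mu.\tag{2}$$

Induction over the layers then transfers polynomial approximations from the population to the sample, even for networks that depend on the sample.

**Lemma 2.** Let $m\ge1$, and assume the event of Lemma 1. For $f\in\mathcal A_L$ with all $\|A_\ell\|\le1$, put $t_\ell=\|h_\ell-P_mh_\ell\|_\mu$. Then
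$$\Big|\frac1n\sum_i\xi_if(x_i)\Big|\le3\sum_{\ell=1}^{L-1}t_\ell+(L+1)\eta.$$

**Step II.** For general activations, the Lipschitz property controls $t_\ell$. ReLU networks have almost half a derivative more, which we detect by taking second differences along great circles.

**Lemma 3.** If $m\ge1$ and all $\|A_j\|\le1$, then $t_\ell\le(m+1)^{-1/2}$. For a ReLU network and $\ell\ge1$, we also have
$$t_\ell\le C^\ell(m+1)^{-3/4}\big(\ln(e(m+1))\big)^{\ell-1}.$$

**Step III.** Let $H_j$ be the orthonormal Hermite polynomials for a standard Gaussian variable $g$. For $\Phi:\mathbb R\to\mathbb R^r$ and an integer $K\ge1$, define
$$\tau_K(\Phi)=\sum_{j\ge K}\big|\mathbb E[\Phi(g)H_j(g)]\big|^2.$$
Call $\Phi$ an *$\ell$-layer profile* if $\Phi(0)=0$ and $\Phi$ is computed by a vector-valued network with $\ell$ hidden layers, admissible activations and all matrix norms at most one.

**Lemma 4.** For all $\ell,K\ge1$, there is an $\ell$-layer ReLU profile with
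$$\tau_K\ge c_\ell K^{-3/2}(\ln eK)^{2(\ell-1)}.$$
There is also an $\ell$-layer profile with $\tau_K\ge c/K$. When $\ell=1$, neither needs biases.

One further hidden layer turns this energy into output.

**Lemma 5.** Let $\Phi$ be an $(L-1)$-layer profile, and let $X$ be a finite set of unit vectors in any dimension $d$. Let $T_+$ and $T_-$ be linear contractions from $(\mathbb R^d)^{\otimes K}$ into Euclidean spaces. Then some $f\in\mathcal A_L$ satisfies
$$f(x)=\sqrt{\frac{\tau_K(\Phi)}{8\pi}}\,\big(|T_+x^{\otimes K}|-|T_-x^{\otimes K}|\big)\qquad(x\in X).$$
If $\Phi$ is a ReLU profile, then $f\in\mathcal R_L$. If $\Phi$ has no biases, neither does $f$.

For $K$ of order $k$, the tensors $x_i^{\otimes K}$ are nearly orthonormal, so $T_+$ and $T_-$ can prescribe all the outputs.

## 5 Consequences

A class *shatters* a set with margin $\varepsilon$ if it realizes every sign pattern on the set with absolute values at least $\varepsilon$. The size of such a set lower bounds distribution-free sample complexity (Anthony and Bartlett, 1999).

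**Corollary 1 (no polynomial bound).** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\ge d^{-3/4}$, and suppose $\kappa=c\varepsilon^{-4/3}\ge1$. Bias-free ReLU networks with two hidden layers and all spectral norms at most one shatter $\lfloor(d/\kappa)^\kappa\rfloor$ points of $S^{d-1}$ with margin $\varepsilon$.

For fixed small $\varepsilon$, this is $d^{\Omega(\varepsilon^{-4/3})}$ points. For $\varepsilon=d^{-3/4}$, it is $e^{\Omega(d)}$ points. In the latter case the parameter of Magen and Shamir (2023) is $\Gamma=\sqrt d/\varepsilon=d^{5/4}$, which gives the lower bound $\exp(c\Gamma^{4/5})$ announced in Section 2.

**Corollary 2 (cost of memorization).** Fix $L\ge2$, and consider ReLU networks with $L$ hidden layers.

(i) With probability at least $1-2/n$, the infimum of $\Pi(f)$ subject to $\xi_if(x_i)\ge1$ for all $i$ is $\Theta_L(1/r_L(k))$.

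(ii) Take the worst case of this infimum over all dimensions, all sets of $n$ unit vectors at mutual distance at least one, and all labels. For large $n$, it is
$$\Theta_L\big((\ln n)^{3/4}/(\ln\ln n)^{L-2}\big).$$

## 6 Conclusions

We have determined the capacity that the spectral norm product permits on uniform inputs, at unlimited width and every fixed depth of at least two hidden layers. The second hidden layer changes the decay in the sample size from polynomial to logarithmic. Each further ReLU layer multiplies the capacity by a factor of order $\ln ek$.

Two questions remain. Our Rademacher upper bounds use the uniform distribution, and we do not prove that Corollary 1 is sharp over all point sets. We also do not determine the optimal dependence on $L$ when the depth grows with $n$ or $d$.

## Appendices

### A From the Population to the Sample

#### A.1 Proof of Lemma 1

Put $D=n^{1/10}$, so that $\eta^2=1/D$. By rotation invariance, the squares of an orthonormal basis of $\mathcal V_m$ sum to $\dim\mathcal V_m$ at every point. Hence $\sup|p|\le\sqrt D\,\|p\|_\mu$ for $p\in\mathcal V_m^2$.

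Let $\mathcal G$ consist of the functions $\sigma\circ p-q$ such that

- $p,q\in\mathcal V_m^2$, with $\|p\|_\mu\le1$ and $\|q\|_\mu\le2$;
- $\sigma:\mathbb R^2\to\mathbb R^2$ is 1-Lipschitz, with $\sigma(0)=0$.

Every $u\in\mathcal G$ has $\sup|u|\le3\sqrt D$.

**Covering one block.** Set $\delta=1/(24D^{3/2})$. Partition the possible $p$ and $q$ into cells of $L^2$ diameter at most $\delta/(5\sqrt D)$. On a $\delta/10$-net of the disc of radius $\sqrt D$, record the values of $\sigma$ up to cells of diameter $\delta/5$. Two members of $\mathcal G$ with the same records are uniformly within $\delta$. Thus $\mathcal G$ contains a uniform $\delta$-net whose cardinality has logarithm at most
$$C(D+D/\delta^2)\ln(C\sqrt D/\delta)\le CD^5.$$

For a fixed $u$ in this net, Hoeffding's inequality gives
$$\Pr\Big(\|u\|_n^2>\|u\|_\mu^2+\frac1{2D}\Big)\le e^{-D^6/162},\qquad
\Pr\Big(\Big|\frac1n\sum_i\xi_iu(x_i)\Big|>\frac\eta2\Big)\le4e^{-D^8/288}.$$
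The union bound over the net is at most $1/n$ once $n$ exceeds an absolute constant. Replacing a member of $\mathcal G$ by its net point changes $|u|^2$ by at most $6\sqrt D\,\delta=1/(4D)$. So, outside the exceptional event, every $u\in\mathcal G$ satisfies
$$\|u\|_n^2\le\|u\|_\mu^2+\eta^2,\qquad\Big|\frac1n\sum_i\xi_iu(x_i)\Big|\le\eta.\tag{3}$$
A constant unit vector belongs to $\mathcal G$, so $|\frac1n\sum_i\xi_i|\le\eta$.

**Rescaling one block.** Consider arbitrary $p,q,\sigma$ on one block, padding a block of size one with a zero coordinate. Put $a=\mathbb Ep$ and
$$s^2=\|p-a\|_\mu^2+\|\sigma\circ p-q\|_\mu^2.$$
If $s>0$, define
$$\tilde p=\frac{p-a}s,\qquad\tilde q=\frac{q-\sigma(a)}s,\qquad\tilde\sigma(z)=\frac{\sigma(a+sz)-\sigma(a)}s.$$
Then $\|\tilde p\|_\mu\le1$ and $\|\tilde q\|_\mu\le\|\tilde\sigma\circ\tilde p\|_\mu+1\le2$. Hence $(\sigma\circ p-q)/s\in\mathcal G$, and (3) gives
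$$\|\sigma\circ p-q\|_n^2\le2\|\sigma\circ p-q\|_\mu^2+\eta^2\|p-a\|_\mu^2.$$
If $s=0$, the continuous function $\sigma\circ p-q$ vanishes on the sphere, and the same inequality holds. Summing over the blocks and taking square roots proves (1).

For (2), use the same rescaling with $q=\sigma(a)$ and $s=\|p-a\|_\mu$. The second part of (3) gives (2) on each block. Square these inequalities and sum them. ∎

#### A.2 Proof of Lemma 2

Put $e_\ell=\|h_\ell-P_mh_\ell\|_n$. Since $m\ge1$, we have $e_0=t_0=0$. Define the polynomial
$$p_\ell=A_\ell P_mh_{\ell-1}+b_\ell.$$
Each $h_{\ell-1}$ is 1-Lipschitz, so
$$\|p_\ell-\mathbb Ep_\ell\|_\mu\le\|h_{\ell-1}-\mathbb Eh_{\ell-1}\|_\mu\le\|h_{\ell-1}-h_{\ell-1}(0)\|_\mu\le1.$$
Pointwise, we also have
$$|h_\ell-\sigma_\ell\circ p_\ell|\le|h_{\ell-1}-P_mh_{\ell-1}|.$$
It follows that $\|h_\ell-\sigma_\ell\circ p_\ell\|_n\le e_{\ell-1}$ and $\|\sigma_\ell\circ p_\ell-P_mh_\ell\|_\mu\le t_{\ell-1}+t_\ell$. Applying (1) with $q=P_mh_\ell$ yields
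$$e_\ell\le e_{\ell-1}+\sqrt2(t_{\ell-1}+t_\ell)+\eta.$$
Therefore $e_{L-1}\le3\sum_{\ell<L}t_\ell+(L-1)\eta$.

Since $f(0)=0$, we have $f=A_{L+1}(h_L-h_L(0))$. Write
$$h_L-h_L(0)=[h_L-\sigma_L\circ p_L]+[\sigma_L\circ p_L-\sigma_L(\mathbb Ep_L)]+[\sigma_L(\mathbb Ep_L)-h_L(0)].$$
The signed sample average of the first bracket has norm at most $e_{L-1}$. That of the second has norm at most $\eta$, by (2). The third bracket is a constant vector of norm at most $|\mathbb Eh_{L-1}-h_{L-1}(0)|\le1$, so it contributes at most $\eta$. ∎

### B Proof of Lemma 3

We use three standard facts about spherical harmonics of degree $j$ (Atkinson and Han, 2012).

1. They are eigenfunctions of the spherical Laplacian with eigenvalue $-j(j+d-2)$.
2. They are eigenfunctions of the operator $M_\theta h(x)=\mathbb E_vh(x\cos\theta+v\sin\theta)$, where $v$ is a uniform unit vector orthogonal to $x$.
3. The eigenvalue of $M_\theta$ is $\lambda_j(\theta)=\mathbb E(\cos\theta+\mathrm iU\sin\theta)^j$, where $U$ is one coordinate of a uniform point of $S^{d-2}$.

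#### B.1 Admissible Activations

The tangential derivative of $h_\ell$ has squared Frobenius norm at most $d-1$ almost everywhere. By the first fact,
$$(m+1)(m+d-1)\,t_\ell^2\le d-1.$$
This gives $t_\ell\le(m+1)^{-1/2}$.

#### B.2 A One-dimensional Inequality for ReLU

For $u:[0,1]\to\mathbb R^w$, divide $[0,1]$ into $2^j$ equal cells, and let $s_{j,i}$ be the difference quotient of $u$ across cell $i$. Define
$$V_0(u)=|u(1)-u(0)|,\qquad V_j(u)^2=\sum_{i=1}^{2^j-1}|s_{j,i+1}-s_{j,i}|^2\quad(j\ge1).$$
We claim that
$$V_J(u_+)\le5\sum_{j=0}^JV_j(u).\tag{4}$$
The case $J=0$ is immediate. By Minkowski's inequality, it suffices to treat scalar $u$.

Call a cell of level $J$ *crossing* if $u>0$ at exactly one of its endpoints. Consider the node between cells $i$ and $i+1$. If neither cell is crossing, the change of slope of $u_+$ at this node is $s_{J,i+1}-s_{J,i}$ or zero. If one of them, say $i'$, is crossing, the change has absolute value at most
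$$|s_{J,i}|+|s_{J,i+1}|\le|s_{J,i+1}-s_{J,i}|+2|s_{J,i'}|.$$
Each cell touches at most two nodes. Hence
$$V_J(u_+)\le V_J(u)+2\sqrt2\Big(\sum_{i\text{ crossing}}s_{J,i}^2\Big)^{1/2}.\tag{5}$$

If there is no crossing cell, (4) follows. Otherwise let $z_1<z_2<\cdots$ be the midpoints of the crossing cells, and define the seminorm
$$N(s)^2=s(z_1)^2+\sum_{a\ge2}\big(s(z_a)-s(z_{a-1})\big)^2.$$
Let $s^{(j)}$ be the step function with values $s_{j,i}$. Upward and downward crossings alternate, so the numbers $s^{(J)}(z_a)$ alternate in sign. The square root in (5) is therefore at most $N(s^{(J)})$.

For any step function $s$, the number $N(s)$ is at most twice the Euclidean norm of its list of cell values. To see this, discard repeated points within a cell and apply the triangle inequality.

A parent slope is the average of its two child slopes. On two sibling cells, $s^{(j)}-s^{(j-1)}$ thus equals plus and minus half the difference of their slopes. Its list of values has norm at most $V_j(u)/\sqrt2$. Telescoping over $j$ gives
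$$N(s^{(J)})\le V_0(u)+\sqrt2\sum_{j=1}^JV_j(u).$$
Together with (5), this proves (4).

#### B.3 ReLU Networks

Let $\gamma(t)=x\cos t+v\sin t$ for orthonormal $x,v$ and $t\in[0,1]$. Its second differences at step $\theta$ have norm at most $\theta^2$. Hence $V_j(\gamma)\le2^{-j/2}$, and $\sum_jV_j(\gamma)\le4$. Affine contractions do not increase any $V_j$. Induction using (4) gives
$$V_J(h_\ell\circ\gamma)\le4\cdot5^\ell(J+1)^{\ell-1}=:V.$$

Let $J$ be the least integer with $4^J\ge m+1$, and put $\theta=2^{-J}$. Then $J\ge1$ and
$$\frac1{4(m+1)}\le\theta^2\le\frac1{m+1}.$$
Choose the orthonormal pair $(x,v)$ uniformly. The $2^J-1\ge1/(2\theta)$ terms of $V_J^2$ then have equal expectations, so
$$\mathbb E\big|h_\ell(x\cos\theta+v\sin\theta)+h_\ell(x\cos\theta-v\sin\theta)-2h_\ell(x)\big|^2\le2\theta^3V^2.$$
By Jensen's inequality in $v$,
$$\|M_\theta h_\ell-h_\ell\|_\mu\le\theta^{3/2}V.$$

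Since $\mathbb EU^2=1/(d-1)\le1/4$, the event $U^2\le1/2$ has probability at least $1/2$. On this event, for $j\ge m+1$,
$$|\cos\theta+\mathrm iU\sin\theta|^j\le e^{-j\sin^2\theta/4}\le e^{-1/32}.$$
Elsewhere the modulus is at most one. Thus $1-\lambda_j(\theta)\ge c$ for all $j>m$. Expanding $h_\ell$ in spherical harmonics gives $t_\ell\le C\theta^{3/2}V$, which is the required bound. ∎

### C Constructions

#### C.1 Proof of Lemma 4

**Admissible activations.** Take $\Phi(t)=\sin(Mt)/M$ with $M^2=16K$, and add identity layers if necessary. Its squared Hermite coefficient is $M^{-2}e^{-M^2}M^{2j}/j!$ for odd $j$, and zero for even $j$.

A Poisson variable of mean $16K$ is odd with probability at least $0.49$. By Chebyshev's inequality, it is below $K$ with probability at most $1/4$. Hence $\tau_K\ge1/(80K)$.

**One ReLU layer.** Take $\Phi(t)=t_+$. For $j=2a+2$, integrating by parts twice shows that the squared Hermite coefficient is
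$$\frac{\binom{2a}a4^{-a}}{2\pi j(j-1)}\ge cj^{-5/2}.$$
Summing over even $j\ge K$ gives $\tau_K\ge cK^{-3/2}$.

**Several ReLU layers.** Let $R$ be the least positive multiple of four with $R^\ell\ge8\sqrt K$. Put
$$N=R^\ell,\qquad\Lambda=\sum_{a=1}^{R/4}\frac1a.$$
Then
$$8\sqrt K\le N\le8\cdot5^\ell\sqrt K,\qquad\Lambda\ge\tfrac12\ln R\ge\frac{\ln eK}{4\ell}.$$

The *grid* is $\{0,1/N,\dots,1\}$. For a closed interval $I$ with endpoints on the grid, define
$$\phi_I(t)=Q_I\big((t-s)_+\big)_{s\in I\cap\text{grid}},$$
where $Q_I$ is the orthogonal projection onto vectors with sum zero. The function $\phi_I$ vanishes to the left of $I$. To the right of $I$, it equals the constant vector $-Q_I(s)_s$.

*Claim.* For $1\le j\le\ell$, there is a family $\mathcal I_j$ of $(R/2)^{j-1}$ such intervals, each of length $R^{1-j}$, for which
$$t\mapsto\alpha_j\big(\phi_I(t)\big)_{I\in\mathcal I_j},\qquad\alpha_j=\frac{(\Lambda/6)^{j-1}}{\sqrt{N+1}},$$
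is a $j$-layer ReLU profile.

*Base case.* Take $\mathcal I_1=\{[0,1]\}$ and use the $N+1$ neurons $(t-s)_+/\sqrt{N+1}$.

*Induction step.* Let $j<\ell$. Split $I\in\mathcal I_j$ into equal intervals $I_0,\dots,I_{R-1}$, each containing $\nu=NR^{-j}$ grid cells. Assign to each $I_a$ its $\nu$ grid points other than its right endpoint.

For $R/4\le i<3R/4$ and a grid point $s$ assigned to $I_a$, put
$$w_i(s)=\begin{cases}\dfrac1{\nu(i-a)},&1\le|i-a|\le R/4,\\[4pt]0,&\text{otherwise.}\end{cases}$$
Set $w_i=0$ at the right endpoint of $I$. Each $w_i$ has sum zero, so
$$u_i(t):=\langle w_i,\phi_I(t)\rangle=\sum_sw_i(s)(t-s)_+.$$
The slope of $u_i$ rises from zero to $\Lambda$, equals $\Lambda$ on $I_i$, and then falls to zero. In particular, $u_i$ is nondecreasing.

The Toeplitz matrix with entries $1/(i-a)$ for $1\le|i-a|\le R/4$ has norm at most the supremum of its symbol. The classical inequality $|\sum_{a=1}^b\sin(a\theta)/a|\le2$ bounds this supremum by four. The matrix with rows $w_i$ therefore has norm at most $4/\sqrt\nu$. Repeating each row $\nu+1$ times gives a matrix of norm at most $4\sqrt2<6$.

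One further layer, with matrix norm at most one, can thus compute
$$\frac{\alpha_j}6\big(u_i(t)-u_i(s)\big)_+,\qquad R/4\le i<3R/4,\quad s\in I_i\cap\text{grid}.$$
For every real $t$,
$$Q_{I_i}\big((u_i(t)-u_i(s))_+\big)_s=\Lambda\phi_{I_i}(t).$$
On $I_i$, this holds because $u_i$ has slope $\Lambda$. To the left of $I_i$, both sides vanish by monotonicity. To the right, the entries on the left side equal $-\Lambda s$ plus a term independent of $s$, which $Q_{I_i}$ removes.

Different intervals $I$ use separate coordinates, so the combined matrices still have norm at most one. Taking all the selected $I_i$ as $\mathcal I_{j+1}$ proves the claim.

**The Hermite tail.** Apply to each block of the $\ell$-layer profile the second-difference matrix divided by four. This matrix is a contraction whose rows have sum zero. We obtain a profile $\Phi$ with
$$(R/2)^{\ell-1}(R-1)\ge2^{-\ell}N$$
coordinates of the form $(\alpha_\ell/4)\psi_s$, where
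$$\psi_s(t)=(1/N-|t-s|)_+.$$
Each $\psi_s$ is supported in $[0,1]$ and satisfies $\mathbb E\psi_s(g)^2\ge cN^{-3}$.

Mehler's formula states that
$$\sum_j\rho^jH_j(t)^2=(1-\rho^2)^{-1/2}e^{\rho t^2/(1+\rho)}.$$
Taking $\rho=1-1/(2K)$ gives $\sum_{j<K}H_j(t)^2\le5\sqrt K$ on $[0,1]$. Cauchy–Schwarz on the support of $\psi_s$ now yields
$$\sum_{j<K}\big(\mathbb E\psi_s(g)H_j(g)\big)^2\le\frac{10\sqrt K}{N\sqrt{2\pi}}\,\mathbb E\psi_s(g)^2\le\frac12\,\mathbb E\psi_s(g)^2.$$
At least half of the energy of each coordinate lies in degrees $j\ge K$. Consequently,
$$\tau_K(\Phi)\ge c\,2^{-\ell}\alpha_\ell^2N^{-2}\ge c_\ell K^{-3/2}(\ln eK)^{2(\ell-1)}.\qquad∎$$

#### C.2 Proof of Lemma 5

We use the following form of Carathéodory's theorem. The expectation of an integrable random vector in finite dimension is a finite convex combination of its values (Bayer and Teichmann, 2006).

**The first $L-1$ layers.** Put $\beta_j=|\mathbb E\Phi(g)H_j(g)|^2$. For a standard Gaussian vector $G$ and unit vectors $x,x'$, orthogonality of the Hermite polynomials gives
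$$\mathbb E\big\langle\Phi(\langle G,x\rangle),\Phi(\langle G,x'\rangle)\big\rangle=\sum_j\beta_j\langle x,x'\rangle^j.$$
Choose finitely many vectors $G_a$ and positive probabilities $\pi_a$ that reproduce these expectations for all $x,x'\in X$ and also satisfy $\sum_a\pi_aG_aG_a^\top=I$. Define
$$\Psi(x)=\big(\sqrt{\pi_a}\,\Phi(\langle G_a,x\rangle)\big)_a.$$

The map $x\mapsto(\sqrt{\pi_a}\langle G_a,x\rangle)_a$ is an isometry. The function $t\mapsto\sqrt{\pi_a}\,\Phi(t/\sqrt{\pi_a})$ is computed with the same matrices as $\Phi$, after rescaling the biases and activations. Running these networks in parallel computes $\Psi$ with $L-1$ hidden layers and all matrix norms at most one.

**Extracting the tensor power.** For $T\in\{T_+,T_-\}$, consider the kernel
$$\mathcal K_T(x,x')=\sum_{j\ge K}\beta_j\langle Tx^{\otimes K},Tx'^{\otimes K}\rangle\langle x,x'\rangle^{j-K}.$$
By the Schur product theorem, its matrix on $X$ is positive semidefinite and is dominated by the Gram matrix of $\Psi$.

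Choose vectors $z_x$ with Gram matrix $\mathcal K_T$. By the domination, $\Psi(x)\mapsto z_x$ extends to a well-defined linear contraction on the span of the $\Psi(x)$. Extend it by zero on the orthogonal complement. The diagonal of $\mathcal K_T$ gives
$$|z_x|=\sqrt{\tau_K(\Phi)}\,|Tx^{\otimes K}|.$$

**The last hidden layer.** A standard Gaussian vector $G'$ satisfies $\mathbb E\langle G',z\rangle_+=|z|/\sqrt{2\pi}$. Choose finitely many vectors $G'_b$ and probabilities $\pi'_b$ that reproduce this identity for every $z_x$ and satisfy $\sum_b\pi'_bG'_bG_b'^\top=I$. Then
$$\sum_b\sqrt{\pi'_b}\,\Big(\sqrt{\pi'_b}\,\langle G'_b,z_x\rangle\Big)_+=\frac{|z_x|}{\sqrt{2\pi}}.$$
This is a ReLU layer whose input matrix and output vector both have norm one. We absorb the preceding linear maps into its input matrix.

Place the two layers for $T_+$ and $T_-$ side by side and subtract their outputs. Dividing both the stacked matrix and the output vector by $\sqrt2$ restores the norm bounds and halves the output. This gives the stated formula.

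Since $\Psi(0)=0$ and we have added no biases, $f(0)=0$. The rescalings leave ReLU unchanged, which proves the remaining assertions. ∎

### D Proofs of the Theorems and Corollaries

#### D.1 Proof of Theorems 1 and 2

Write $\lambda=\ln(d/\ln n)\ge\ln36$, so that $k\lambda=\ln n$ and $d/k=\lambda e^\lambda$.

**Upper bounds.** Set $m=\lfloor k/100\rfloor$. If $m\ge1$, then
$$\ln\dim\mathcal V_m\le\ln\binom{d+m}m\le m\ln\frac{2ed}m\le\frac k{100}\big(\lambda+\ln\lambda+\ln(200e)\big)\le\frac{\ln n}{10}.$$
If $m=0$, the dimension is one. Lemma 1 applies in both cases.

When $m=0$, we have $k<100$, and part (a) of both theorems follows from $|f|\le1$. When $m\ge1$, we have $k/100\le m+1\le k$. Lemmas 2 and 3, together with $\eta\le Ck^{-3/4}$, give the bounds $C_Lr_L(k)$ and $CL/\sqrt k$.

**Interpolation.** For $i\ne j$, the standard spherical cap estimate gives $\Pr(|\langle x_i,x_j\rangle|>t)\le2e^{-dt^2/2}$. With probability at least $1-1/n$, therefore,
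$$\max_{i\ne j}|\langle x_i,x_j\rangle|\le\sqrt{6\ln n/d}\le\min\{1/2,\ e^{-\lambda/4}\}.\tag{6}$$
Take $K=\lceil8k\rceil$. The Gram matrix of the tensors $x_i^{\otimes K}$ has unit diagonal, and its other entries have absolute value at most $n^{-2}$. Its least eigenvalue is thus at least $1/2$.

Let $\mathbf e_i$ be the standard basis of $\mathbb R^n$. The assignments
$$T_\pm x_i^{\otimes K}=\frac{(\pm y_i)_+}{\sqrt2}\,\mathbf e_i$$
extend to linear contractions. Lemma 5 then gives a network with
$$f(x_i)=\sqrt{\frac{\tau_K(\Phi)}{16\pi}}\;y_i.\tag{7}$$
Insert the profiles of Lemma 4 with $\ell=L-1$, and scale the output down if necessary. This proves part (b) of both theorems.

The supremum defining the Rademacher complexity lies in $[0,1]$. Its expectation is bounded above by part (a), up to an additive $2/n$, and below by part (b) with $y=\xi$. ∎

#### D.2 Proof of Theorem 3

**Lower bounds.** Work on the events of Appendix D.1. Suppose a network with $L$ hidden layers has $\Pi(f)=B$ and satisfies $\xi_if(x_i)\ge\gamma>0$ for all $i$.

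Both signs occur, because $|\frac1n\sum_i\xi_i|\le\eta<1$. Since $|f(x_i)-f(0)|\le B$ for all $i$, it follows that $|f(0)|\le B$. Apply part (a) to $(f-f(0))/B$. The constant $f(0)$ contributes at most $B\eta$ to the signed average, so
$$\gamma\le C_LB\,r_L(k)\ \ \text{for ReLU networks},\qquad\gamma\le\frac{CBL}{\sqrt k}\ \ \text{in general}.\tag{8}$$

Take $n=\lfloor e^{d/36}\rfloor$, so that $k=\Theta(d)$, and fix an outcome in these events. By (6), the points are at mutual distance at least one. The values $\xi_i/2$ therefore extend to a 1-Lipschitz function. Any uniform $1/4$-approximation of this function satisfies (8) with $\gamma=1/4$. This proves both lower bounds.

**Upper bounds.** Let $F$ be 1-Lipschitz on the sphere. Since the output bias is free, we may assume $0\le F\le2$. Put $\bar x=(x,1)/\sqrt2$.

On the unit sphere of $\mathbb C^{d+1}$, consider the pseudometric
$$\Delta(u,v)=\sqrt{1-|\langle u,v\rangle|^2}=\frac{\|uu^*-vv^*\|_F}{\sqrt2}.$$
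We have $\langle\bar x,\bar x'\rangle=1-|x-x'|^2/4\in[0,1]$, and hence $\Delta(\bar x,\bar x')\ge|x-x'|/2$. The function
$$\tilde F(u)=\min\Big\{2,\ \min_{x\in S^{d-1}}\big(F(x)+2\Delta(u,\bar x)\big)\Big\}$$
therefore takes values in $[0,2]$ and satisfies $|\tilde F(u)-F(x)|\le2\Delta(u,\bar x)$ for all $u$ and $x$.

Let $u$ be uniform on the complex sphere, and put $D_K=\binom{K+d}d$. By Schur's lemma, $D_K\,\mathbb E(uu^*)^{\otimes K}$ is the orthogonal projection onto the symmetric tensors (Harrow, 2013). Thus $D_K|\langle u,\bar x\rangle|^{2K}$ is the density of a probability measure $\omega_x$, and
$$\int\Delta(u,\bar x)^2\,d\omega_x(u)=1-\frac{D_K}{D_{K+1}}=\frac d{K+d+1}.$$

Define the real symmetric matrix
$$Z=\operatorname{Re}\Big(D_K\,\mathbb E\big[(\tilde F(u)/2)^2(uu^*)^{\otimes K}\big]\Big).$$
It satisfies $0\preceq Z\preceq I$, so $T=Z^{1/2}$ is a contraction. Moreover, $2|T\bar x^{\otimes K}|=\|\tilde F\|_{L^2(\omega_x)}$. For $K=\lceil16d/\varepsilon^2\rceil$, the triangle inequality in $L^2(\omega_x)$ gives
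$$\big|\,2|T\bar x^{\otimes K}|-F(x)\big|\le2\sqrt{d/K}\le\varepsilon/2.$$

Take an $(L-1)$-layer profile from Lemma 4, and put $B=2\sqrt{8\pi/\tau_K(\Phi)}$. Choose a finite net of $S^{d-1}$ with mesh $\varepsilon/(2B+2)$. Apply Lemma 5 to its image under $x\mapsto\bar x$, with $T_+=T$ and $T_-=0$. Multiply the output by $B$, and absorb the affine contraction $x\mapsto\bar x$ into the first layer.

The resulting network has $\Pi(f)\le B$ and error at most $\varepsilon/2$ on the net. Since $f-F$ is $(B+1)$-Lipschitz, the error is at most $\varepsilon$ on the whole sphere. The two estimates of $\tau_K$ in Lemma 4 give the stated bounds on $B$. ∎

#### D.3 Proof of the Corollaries

**Corollary 1.** Take $c\le36^{-2}$, so that $1\le\kappa\le d/36^2$. Put $n=\lfloor(d/\kappa)^\kappa\rfloor$. Then $n\ge d$, and
$$\frac d{\ln n}\ge\frac{d/\kappa}{\ln(d/\kappa)}\ge\sqrt{d/\kappa}\ge36.$$
Thus $n$ is in the permitted range and $k\le2\kappa$. Theorem 1(b) with $L=2$ shatters $n$ points with margin at least $c_2(2\kappa)^{-3/4}$. This is at least $\varepsilon$ when $c$ is small enough. ∎

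**Corollary 2.** Part (i) follows from Theorem 1(b) and from (8) with $\gamma=1$.

For the lower bound in part (ii), take $d=\lceil36\ln n\rceil$, so that $k=\Theta(\ln n)$, and use (6) and (8).

For the upper bound, unit vectors at mutual distance at least one satisfy $0\le\langle\bar x_i,\bar x_j\rangle\le3/4$ for $i\ne j$. With $K=\lceil4\ln(2n)\rceil$, the Gram matrix of the tensors $\bar x_i^{\otimes K}$ has least eigenvalue at least $1/2$. Construction (7), applied to the $\bar x_i$ and rescaled, fits the labels with $\Pi(f)\le C_L/r_L(K)$. ∎
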